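\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\tcbset{boxrule=0pt,colframe=white,arc=0mm,left=1mm,right=1mm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Acceleration for Euler Discretizations\\
of the Generalized Momentum ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many momentum methods are Euler discretizations of a single differential
equation with three parameters. Zhang, Orvieto, Daneshmand, Hofmann and Smith
(2021) proved a linear rate for this family on smooth strongly convex
functions, and deduced that the semi-implicit and the explicit scheme can both
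accelerate. We give a short proof of their theorem. Position and velocity are
combined with a weight equal to the desired rate, instead of the friction.
Contraction of the energy then follows by adding two textbook inequalities,
completing a square, and using convexity of the squared norm. The argument
covers a larger set of parameters and improves the rate constant by a factor
of at least $5/2$.
\end{abstract}

\section{Introduction}

Momentum is the standard way to speed up gradient descent. Let
$f:\R^d\to\R$ be $L$-smooth and $\mu$-strongly convex,\footnote{That is,
$\nabla f$ is $L$-Lipschitz, $\mu>0$, and
$f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\frac\mu2\|y-x\|^2$ for all $x,y$.
No second derivatives are needed.} with minimizer $x^*$. For a suitable
step-size $s$ and momentum $\beta$, Nesterov's method
\begin{equation}\tag{NAG}\label{nag}
x_{k+1}=x_k+\beta(x_k-x_{k-1})-s\nabla f(x_k)
-\beta s\big(\nabla f(x_k)-\nabla f(x_{k-1})\big)
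\end{equation}
reaches accuracy $\varepsilon$ in $O(\sqrt{L/\mu}\,\log(1/\varepsilon))$
iterations \citep{nesterov}. Such a rate is called \emph{accelerated}.

\paragraph{Momentum methods as integrators.}
Following \citet{su} and \citet{shi18}, one can study \ref{nag} through a
damped second-order ODE. \citet{shi19} obtained accelerated rates from
semi-implicit Euler integration of such an ODE, but not from explicit Euler.
\citet{zhang} then introduced the model
\begin{equation}\tag{GM-ODE}\label{ode}
\dot X=-m\nabla f(X)-nV,\qquad \dot V=\nabla f(X)-qV,
\end{equation}
for which both integrators can accelerate. All their discrete convergence
rates come from one result, their Thm.~3, which is the subject of this paper.
Its proof has three stages: the increment of an energy is estimated, the energy
itself is bounded from above, and four pairs of coefficients in the two bounds
are compared.

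\paragraph{Energies with a single square.}
Shorter analyses are known when the friction is matched to $\mu$. They use an
objective gap plus one squared norm \citep{wilson,siegel}. In discrete time the
gap is often corrected by a negative multiple of $\|\nabla f\|^2$
\citep{shi18,park}, as it also is in \citet{zhang}. Three analyses of this kind
are closest to ours. \citet{lss} treat a semi-implicit scheme with friction
$2\sqrt\mu$. \citet[Thm.~5]{maskan} improve on the rates of \citet{zhang} for a
part of the parameter range, which excludes strong friction (see
App.~\ref{app:compare}). \citet[Thm.~3.1]{ugm} start from the same two
inequalities as we do, derive a one-step estimate with free weights, and apply
it to several tuned methods.

\paragraph{Arbitrary friction.}
In continuous time, it is a known device to give the position a free weight,
smaller than the friction, inside the squared norm; see e.g.\
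\citet{sebbouh}. \citet{liwang} use a related freedom to prove linear
convergence of proximal \ref{nag} for every $\beta\in[0,1)$. For the whole
three-parameter range of \citet{zhang}, we know of no proof in the literature
besides the original one.

\paragraph{Our contribution.}
We show that a single square suffices on that whole range, with one choice of
weight and no case distinction. The last two stages of the original proof
disappear, and the first takes a few lines. The form of the energy and the
inequalities we use belong to the works above. Our part is the choice of
coefficients and the resulting proof.

\section{Summary of the results}\label{sec:summary}

The theorem of \citet{zhang} concerns the semi-implicit Euler discretization of
\ref{ode} with step $\sqrt s$, recalled in Sec.~\ref{sec:disc}. It states that,
if
\begin{equation}\label{oldcond}
0<m\sqrt s\le\frac1{2L},\qquad 0<ns\le m\sqrt s,\qquad 0<q\sqrt s\le\frac12,
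\end{equation}
then for some $C>0$ and all $k$,
\begin{equation}\label{oldrate}
f(x_k)-f(x^*)\le C(1+\gamma_2\sqrt s)^{-k},\qquad
\gamma_2=\frac15\min\Big(\frac{n\mu}{q},\ \frac{q}{1+q^2/(nL)}\Big).
\end{equation}
Throughout, we write
\begin{equation}\label{gamma}
\beta:=1-q\sqrt s,\qquad \gamma:=\min\Big(\frac{n\mu}{q},\ \frac q2\Big).
\end{equation}
Our Thm.~\ref{thm:main} gives the bound $C(1+\gamma\sqrt s/\beta)^{-k}$ whenever
$m,n,q,s$ are positive and
\begin{equation}\label{newcond}
m\sqrt s<\frac1L,\qquad ns\le2\beta\, m\sqrt s .
\end{equation}
This contains the original statement. Indeed, \eqref{oldcond} gives
$2\beta\ge1$ and hence \eqref{newcond}, while
$\gamma/\beta\ge\gamma\ge\frac12\min(n\mu/q,q)\ge\frac52\gamma_2$. Rates for
\ref{nag}, quasi-hyperbolic momentum and explicit Euler follow by substitution.

Apart from the definition of strong convexity, we use one fact about $f$:
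\begin{equation}\label{smooth}
f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2
\qquad\text{for all }x,y.
\end{equation}
This is part of Thm.~2.1.5 in \citet{nesterov}; the usual two-line proof is in
App.~\ref{app:smooth}. In all proofs we translate so that $x^*=0$ and
$f(x^*)=0$.

\section{Continuous-time analysis}

The choice of weight is easiest to understand for the ODE. This section is
motivation only, and Sec.~\ref{sec:disc} does not depend on it.

\begin{tcolorbox}
\begin{prop}[Decay along the flow]
Let $m\ge0$ and $n,q>0$. Along \ref{ode}, the energy
\[
\E=f(X)-f(x^*)+\frac{\|\gamma(X-x^*)-nV\|^2}{2(n+\gamma m)}
\]
satisfies $\dot\E\le-\gamma\E$.
\end{prop}
\end{tcolorbox}

\begin{proof}
The vector $W=\gamma X-nV$ obeys
\begin{equation}\label{wdot}
\dot W=-(n+\gamma m)\nabla f(X)+(q-\gamma)(\gamma X-W).
\end{equation}
By strong convexity and $2\ip{W}{\gamma X}\le\gamma^2\|X\|^2+\|W\|^2$,
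\begin{align*}
\dot\E&=-m\|\nabla f(X)\|^2-\gamma\ip{\nabla f(X)}{X}
+\frac{q-\gamma}{n+\gamma m}\ip{W}{\gamma X-W}\\
&\le-\gamma f(X)-\frac{\gamma\mu}2\|X\|^2
+\frac{q-\gamma}{2(n+\gamma m)}\big(\gamma^2\|X\|^2-\|W\|^2\big).
\end{align*}
The total coefficient of $\|X\|^2$ is nonpositive because $q\gamma\le n\mu$.
The rest is at most $-\gamma\E$ because $q-\gamma\ge\gamma$.
\end{proof}

\paragraph{Why not take the friction as the weight?}
\citet{zhang} work with $qX-nV$. This removes the last term of \eqref{wdot},
which is the term that damps $W$. They obtain dissipation from a second square,
$\|V\|^2$, and must then compare it with the energy. With the weight $\gamma$,
the vector $W$ damps itself. The cost is a multiple of $\|X\|^2$, which strong
convexity absorbs.

\section{Discretization and acceleration}\label{sec:disc}

\paragraph{The two schemes.}
Write $g_k=\nabla f(x_k)$. From arbitrary $x_0,v_0$, semi-implicit and explicit
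Euler integration of \ref{ode} with step $\sqrt s$ give
\begin{align}
x_{k+1}&=x_k-m\sqrt s\,g_k-n\sqrt s\,v_k,&
v_{k+1}&=\beta v_k+\sqrt s\,g_{k+1},\tag{SIE}\label{sie}\\
x_{k+1}&=x_k-m\sqrt s\,g_k-n\sqrt s\,v_k,&
v_{k+1}&=\beta v_k+\sqrt s\,g_{k}.\tag{EE}\label{ee}
\end{align}

\subsection{EE is SIE with a shifted velocity}

The following equivalence is Lemma~2 of \citet{zhang}. We need it only for
Cor.~\ref{cor:ee}.

\begin{tcolorbox}
\begin{lem}[From EE to SIE]\label{lem:shift}
Let $\beta\neq0$. If $(x_k,v_k)$ follows \ref{ee} with parameters $(m,n,q)$,
then $(x_k,v_{k+1})$ follows \ref{sie} with parameters
$(m-n\sqrt s/\beta,\ n/\beta,\ q)$.
\end{lem}
\end{tcolorbox}

\begin{proof}
Substitute $v_k=(v_{k+1}-\sqrt s\,g_k)/\beta$ in the position update, and shift
the index in the velocity update by one.
\end{proof}

\subsection{Semi-implicit Euler needs only one square}

\begin{tcolorbox}
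\begin{thm}[Rate of SIE]\label{thm:main}
Let $f$ be $L$-smooth and $\mu$-strongly convex. Let $m,n,q,s>0$ satisfy
\eqref{newcond}, with $\beta,\gamma$ as in \eqref{gamma}. For every $x_0,v_0$
there is $C>0$ such that the iterates of \ref{sie} satisfy
\[
f(x_k)-f(x^*)\le C\Big(1+\frac{\gamma\sqrt s}{\beta}\Big)^{-k}
\qquad\text{for all }k\ge0.
\]
In particular, \eqref{oldcond} implies \eqref{oldrate}.
\end{thm}
\end{tcolorbox}

\begin{proof}
Absorb the step-size by setting $a=m\sqrt s$, $b=ns$, $\tau=\gamma\sqrt s$ and
$u_k=n\sqrt s\,v_k$. The scheme becomes
\[
x_{k+1}=x_k-ag_k-u_k,\qquad u_{k+1}=\beta u_k+bg_{k+1}.
\]
By \eqref{newcond} and \eqref{gamma}, we have $0<\beta<1$ and
\[
aL<1,\qquad b\le2\beta a,\qquad (1-\beta)\tau\le b\mu,\qquad
\beta+\tau\le1-\tau.
\]
Put $c=b+\tau a$ and
\[
\phi_k=f(x_k)-\frac a2\|g_k\|^2,\qquad
w_k=\tau(x_k-ag_k)-u_k,\qquad
\E_k=(\beta+\tau)\phi_k+\frac{\|w_k\|^2}{2c}.
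\]
Inequality \eqref{smooth} with $(x,y)=(0,x_k)$ gives $\|g_k\|^2\le2Lf(x_k)$, so
$\phi_k\ge(1-aL)f(x_k)\ge0$.

Fix $k$ and abbreviate $x=x_{k+1}$, $g=g_{k+1}$ and $p=\tau x-\beta u_k$. The
two updates say that
\begin{equation}\label{w}
w_k=\tau x-(1-\tau)u_k,\qquad w_{k+1}=p-cg.
\end{equation}

\emph{Add two inequalities.} By \eqref{smooth} with $1/L\ge a$, and by strong
convexity,
\[
f(x_k)\ge f(x)+\ip{g}{ag_k+u_k}+\frac a2\|g_k-g\|^2,\qquad
0\ge f(x)-\ip gx+\frac\mu2\|x\|^2 .
\]
The terms $\pm a\ip{g}{g_k}$ in the first inequality cancel, so these read
\[
\phi_{k+1}\le\phi_k-\ip g{u_k}-a\|g\|^2,\qquad
\phi_{k+1}\le\ip gx-\frac a2\|g\|^2-\frac\mu2\|x\|^2 .
\]
Add them with weights $\beta$ and $\tau$. Since $2\beta a+\tau a\ge c$,
\[
(\beta+\tau)\phi_{k+1}\le\beta\phi_k+\ip gp-\frac c2\|g\|^2
-\frac{\tau\mu}2\|x\|^2 .
\]

\emph{Complete the square.} By \eqref{w},
$\ip gp-\frac c2\|g\|^2=\frac1{2c}(\|p\|^2-\|w_{k+1}\|^2)$. Hence
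\begin{equation}\label{step}
\E_{k+1}\le\beta\phi_k+\frac{\|p\|^2-c\tau\mu\|x\|^2}{2c}.
\end{equation}

\emph{Use convexity of $\|\cdot\|^2$.} Let $\rho=\beta/(1-\tau)$, so that
$\beta\le\rho\le\beta/(\beta+\tau)<1$. By \eqref{w},
$p=\rho w_k+(1-\rho)\tau x$. Since
$(1-\rho)\tau\le(1-\beta)\tau\le b\mu\le c\mu$,
\[
\|p\|^2\le\rho\|w_k\|^2+(1-\rho)\tau^2\|x\|^2
\le\rho\|w_k\|^2+c\tau\mu\|x\|^2 .
\]
Inserting this in \eqref{step} gives
\[
\E_{k+1}\le\beta\phi_k+\rho\,\frac{\|w_k\|^2}{2c}
\le\frac{\beta}{\beta+\tau}\,\E_k .
\]
Therefore $(\beta+\tau)(1-aL)f(x_k)\le\E_k\le(1+\tau/\beta)^{-k}\E_0$.
\end{proof}

\paragraph{From Thm.~\ref{thm:main} to NAG and quasi-hyperbolic momentum.}
Quasi-hyperbolic momentum \citep{ma}, in the normalization of \citet{zhang}, is
the iteration
\begin{equation}\tag{QHM}\label{qhm}
d_{k+1}=\beta d_k+g_k,\qquad
x_{k+1}=x_k-s\big((1-\alpha)g_k+\alpha d_{k+1}\big).
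\end{equation}
The next statement recovers Cor.~4 and Cor.~5 of \citet{zhang}, with $2$ in
place of their denominators $15$ and $10$. For $s=1/(4L)$ and fixed $\alpha$,
both rates are accelerated.

\begin{tcolorbox}
\begin{cor}[Rates of NAG and QHM]
Let $L/\mu\ge9$, $0<s\le1/(4L)$ and $\beta=1-2\sqrt{\mu s}$. Then
$f(x_k)-f(x^*)$ is $O\big((1+\sqrt{\mu s}/2)^{-k}\big)$ for \ref{nag}, and
$O\big((1+\alpha\sqrt{\mu s}/2)^{-k}\big)$ for \ref{qhm} with
$0<\alpha\le1/2$.
\end{cor}
\end{tcolorbox}

\begin{proof}
Here $q=2\sqrt\mu$ and $\beta\ge2/3$. Eliminating $v_k$ from \ref{sie} with
$m=\sqrt s$ and $n=\beta$ gives \ref{nag}, and $v_0$ can be chosen to produce
any $x_1$. Likewise, \ref{qhm} is \ref{sie} with $m=(1-\alpha)\sqrt s$,
$n=\alpha$ and $v_k=\sqrt s\,d_{k+1}$. In both cases \eqref{newcond} holds and
$\gamma\sqrt s/\beta=n\sqrt{\mu s}/(2\beta)$.
\end{proof}

\subsection{Explicit Euler inherits the rate}

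\begin{tcolorbox}
\begin{cor}[Rate of EE]\label{cor:ee}
Let $m,n,q,s>0$ and $\beta>0$. Suppose that $a:=m\sqrt s-ns/\beta$ satisfies
$a<1/L$ and $ns\le2\beta^2a$. Then for some $C>0$ the iterates of \ref{ee}
satisfy
\[
f(x_k)-f(x^*)\le C\Big(1+\frac{\gamma'\sqrt s}{\beta}\Big)^{-k},\qquad
\gamma'=\min\Big(\frac{n\mu}{q\beta},\ \frac q2\Big).
\]
\end{cor}
\end{tcolorbox}

\begin{proof}
The parameters given by Lemma~\ref{lem:shift} are positive and satisfy
\eqref{newcond}. Apply Thm.~\ref{thm:main}.
\end{proof}

Cor.~6 of \citet{zhang} assumes $0<a\le1/(2L)$, $0<ns\le\beta m\sqrt s/2$ and
$1/2\le\beta<1$. These give $ns\le\beta a\le2\beta^2a$, so Cor.~\ref{cor:ee}
applies, and $\gamma'$ is at least $5/2$ times their rate
constant.\footnote{Their constant is printed with a factor $1-\mu\sqrt s$ in a
denominator. We read it as $1-q\sqrt s$, which is what their change of
parameters produces.}

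\section{Conclusion}

The convergence theorem for Euler discretizations of \ref{ode} follows from a
one-step contraction of an energy with a single square. Each restriction has
one role. The bound $m\sqrt s<1/L$ lets us apply smoothness, and
$ns\le2\beta m\sqrt s$ lets us complete the square. The bound
$\gamma\le n\mu/q$ lets strong convexity absorb the position term, and
$\gamma\le q/2$ makes the square contract at least as fast as the objective
gap. We do not claim that the resulting rate is sharp.

\appendix
\begin{center}\Large\bfseries Appendix\end{center}

\section{Proof of inequality \eqref{smooth}}\label{app:smooth}

Let $z=y-(\nabla f(y)-\nabla f(x))/L$. Convexity at $x$ and the quadratic upper
bound at $y$, which holds because $\nabla f$ is $L$-Lipschitz, give
\[
f(x)+\ip{\nabla f(x)}{z-x}\le f(z)
\le f(y)+\ip{\nabla f(y)}{z-y}+\frac L2\|z-y\|^2 .
\]
Substituting $z$ in the outer terms yields \eqref{smooth}.\qed

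\section{The parameter range of Maskan et al.}\label{app:compare}

This appendix supports a comparison made in the introduction and is not used in
any proof. Up to notation, Thm.~5 of \citet{maskan} treats the scheme
\[
x_{k+1}=x_k-ag_k-t(x_{k+1}-z_k),\qquad
z_{k+1}=z_k-\eta g_{k+1}-t(z_k-x_{k+1}),
\]
under hypotheses that include $t\eta\le a$ and $t\le\mu\eta$. With
$u_k=t(x_{k+1}-z_k)$, this is the scheme in the proof of Thm.~\ref{thm:main} for
\[
\beta=\frac{1-t}{1+t},\qquad b=\frac{t(\eta-a)}{1+t}.
\]
The first hypothesis becomes $ns\le\beta m\sqrt s$, and the second implies
$q^2\le2\mu(2n+qm)$. Neither follows from \eqref{oldcond}, which allows
$ns=m\sqrt s$ and does not involve $\mu$.

\end{document}
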